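# Tight Gradient Complexity under the Riemannian Error Bound on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Global rates for stochastic optimization on Wasserstein space are usually derived from the Riemannian Polyak–Łojasiewicz (PL) inequality, that is, the log-Sobolev inequality. This paper determines the cost of replacing it by the weaker Riemannian error bound. Let the potential be an average of $N$ functions with $L$-Lipschitz gradients, let the error bound hold with constant $\gamma$, and put $\kappa=L/\gamma$. We construct targets in dimension $O(\log^2\kappa)$ on which every sampling algorithm needs
$$\widetilde\Omega\big(N+\kappa^2\min\{\kappa,\sqrt N\}\big)$$
component queries. We then give a variance-reduced sampler that attains this bound up to logarithms and a factor $d^2$. In polylogarithmic dimension, the reduction of the error bound to the PL inequality is therefore optimal for $N\le\kappa^2$. For $\kappa^2\le N\le\kappa^3$, the complexity stays at $\kappa^3$.

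## 1 Introduction

Sampling from $\mu\propto e^{-V}$ amounts to minimizing $D_{KL}(\cdot\,\|\,\mu)$ over Wasserstein space. Yi and Wang [1] use this view to construct stochastic gradient descent (SGD) and stochastic variance-reduced gradient (SVRG) flows. For an average of $N$ potentials under the Riemannian PL inequality, they report the complexity $O((N+\gamma^{-1}N^{2/3})\log\epsilon^{-1})$. Their last appendix formulates two weaker conditions, quadratic growth and the *error bound* (EB), but gives no rates under them.

EB says that a small Riemannian gradient certifies a small Wasserstein distance to the target. For smooth potentials it implies PL, with a constant that is worse by a factor of order $\kappa$. Every PL guarantee thus transfers to EB with $\kappa^2$ in place of $\kappa$, and the rate of [1] becomes $N+N^{2/3}\kappa^2$. On the other hand, EB implies the Poincaré and Talagrand inequalities with no loss in the constant. It is therefore unclear whether an algorithm must pay the second factor of $\kappa$.

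We answer this question for every $N$. **Up to logarithmic factors, in polylogarithmic dimension $d\ge C\log^2\kappa$, the complexity under EB is as follows.**

| Number of components | $N\le\kappa^2$ | $\kappa^2\le N\le\kappa^3$ | $N\ge\kappa^3$ |
|---|---|---|---|
| Component queries | $\sqrt N\kappa^2$ | $\kappa^3$ | $N$ |

The factor $\kappa^2$ is necessary even with exact gradients, where the best earlier lower bound we know is $\Omega(\kappa)$ [2]. The factor $N^{2/3}$ can be replaced by $\min\{\kappa,\sqrt N\}$, and the resulting complexity is optimal. For $\kappa^2\ll N\ll\kappa^4$ it is polynomially smaller than $N+\sqrt N\kappa^2$, which is what the reduction gives from a PL method with $\sqrt N$ dependence.

The hard target is a smooth binary counter. It passes through about $\kappa$ states inside a ball of radius about $\gamma^{-1/2}$, and this small radius is what makes EB hold. Every second increment is hidden behind a search problem and behind noise that cancels across the components. Our sampler combines proximal steps with a recursive gradient estimator. One relative entropy bound on its trajectory controls both its progress and the error of the estimator.

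## 2 Related Work

**Growth Conditions.** EB is the transport-information inequality $W_2I$ of Guillin, Léonard, Wu and Yao [3]. It follows from PL [4] and implies quadratic growth [5]. Liu [6] characterized it by a Lyapunov condition, and our verification of EB follows that route. In Euclidean space, lower bounds under PL are given in [7, 8].

**Lower Bounds.** Chewi, Gerber, Lee and Lu [9] obtained sampling lower bounds by hiding a well. Zhou and Suzuki [2] hid an angular cap to prove $\Omega(\kappa)$ under PL in dimension $O(\log^2\kappa)$. Our hidden orthants play the same role. Revealing random directions one at a time, and delaying each discovery by noise, are ideas from non-convex optimization [10, 11]. Nested constructions were recently used for stationary points in fixed dimension [12]. The additional task here is to chain many noisy searches while keeping a sharp functional inequality.

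**Stochastic Sampling.** The proximal sampler was developed in [13, 14]. For finite sums under PL, Chen, Chewi, Daskalakis and Rakhlin [15] prove the bound $\widetilde O(N+\kappa(\sqrt{Nd}+N^{2/3}d^{1/3}))$. Combining it with the strongly log-concave result of [13], they state $\widetilde O(N+\kappa\sqrt{Nd})$. For $N=1$, Guo et al. [16] need $\kappa(\kappa d)^{o(1)}$ queries under PL. We borrow the rejection step of [15], the Fisher information dissipation of Chewi and Wibisono [17], the PAGE estimator [18], and the forward–backward decomposition of Lyons and Zheng [19].

## 3 Preliminaries

All measures live on $\mathbb R^d$ and have finite second moments. For $\pi=f\mu$, the squared norm of the Riemannian gradient of $D_{KL}(\cdot\,\|\,\mu)$ is the Fisher information
$$I(\pi)=I(\pi\|\mu)=\int|\nabla\log f|^2\,d\pi=4\int|\nabla\sqrt f|^2\,d\mu,$$
which is convex in $\pi$. The two growth conditions require, for all $\pi$,
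$$2\gamma D_{KL}(\pi\|\mu)\le I(\pi)\quad(\mathrm{PL}),\qquad\qquad \gamma^2W_2^2(\pi,\mu)\le I(\pi)\quad(\mathrm{EB}).$$
We say that $\mu$ has Poincaré constant $C_P$ if $\operatorname{Var}_\mu f\le C_P\int|\nabla f|^2d\mu$ for all $f$. The letters $c,C$ denote positive absolute constants. We use the following known facts.

**Lemma 1.**

1. PL implies EB with the same $\gamma$ [4].
2. EB implies Poincaré constant $1/\gamma$. If two measures satisfy EB with constant $\gamma$, so does their product [3].
3. If $\nabla V$ is $L$-Lipschitz, then $D_{KL}(\pi\|\mu)\le W_2(\pi,\mu)\sqrt{I(\pi)}+\frac L2W_2^2(\pi,\mu)$ (the HWI inequality [4]).
4. Poincaré constant $C_P$ implies $W_2^2(f\mu,\mu)\le4C_P\operatorname{Var}_\mu f$ for every density $f$ [20].

**Assumption 1.** The target is $\mu\propto e^{-V}$ with $V=\frac1N\sum_{j=1}^NV_j$. Each $\nabla V_j$ is $L$-Lipschitz, $\mu$ satisfies EB with $\gamma=L/\kappa$ for some $\kappa\ge1$, and $|\nabla V(0)|^2\le Ld$.

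The last condition is the usual start at an approximately stationary point. Parts of [1] also take $V$ itself to be Lipschitz. We omit this, since it contradicts the Gaussian concentration implied by PL or EB.

An algorithm knows $N,L,\kappa,d$ and may be randomized and adaptive. A *query* $(j,x)$ returns $V_j(x)$ and $\nabla V_j(x)$. The *complexity* of an algorithm is its worst-case expected number of queries.

## 4 Lower Bound under the Error Bound

In this section and Appendix A, $\ell=\lceil\log_2\kappa\rceil$, and $a\lesssim b$ means $a\le C\ell^Cb$.

### 4.1 Constructing the Hard Finite Sum

Let $N\le\kappa^3$. Take integers $8\le n\le\ell$ and $m\ge1$, and a real $s\in[1,\sqrt N]$, such that
$$J=2^n,\qquad M=2^m,\qquad Ms\le J .$$
Put $p=64\ell$ and $g=C_0\ell^2$, where the absolute constant $C_0$ is fixed in Appendix A.2. A point is $x=(z,y_1,\dots,y_n)\in\mathbb R^m\times(\mathbb R^p)^n$, so the dimension is at most $65\ell^2$. We call $z$ block $0$ and $y_k$ block $k$. Let $\Theta(a)$ equal $0$, $2a^2$, $1-2(1-a)^2$ and $1$ on $(-\infty,0]$, $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, respectively.

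**Nodes.** Take a complete binary tree with leaves $1,\dots,J$ from left to right. For $1\le t<J$, node $t$ is the lowest common ancestor of leaves $t$ and $t+1$. Its level $k(t)$ is its height, so the odd nodes are those of level $1$. Set
$$D_k=3000\,ng^2(2+2/n)^k,\qquad R_k^2=D_{k-1}/n,$$
so that $D_k=2D_{k-1}+2R_k^2$ and $2^k\le R_k^2\lesssim2^k$. Each node has an independent uniform unit vector $u_t\in\mathbb R^p$. With $k=k(t)$, define
$$r_t=2\langle u_t,y_k\rangle-|y_k|,\qquad \theta_t=\Theta(2r_t/R_k-1),\qquad P_t=2R_k^2\,\Theta\big(r_t/(2R_k)\big).$$
Both $\theta_t$ and $P_t$ vanish, with their gradients, outside the cone $\{r_t>0\}$.

**Leaves.** For $\omega\in\{\pm1\}^m$, let
$$\psi_\omega(z)=1-\Theta\Big(\sum_{a=1}^m(1-m\omega_az_a)_+^2\Big).$$
This function and its gradient vanish outside the open orthant with signs $\omega$. Let $B=2000g^2$ and $\Phi(y)=\varrho(|y|)y$, where $\varrho(a)=5g\,\Theta(2-a/(100g))$. Then $|\Phi|\le B/2$ and $|\varrho'|\le0.1$. Each odd leaf $i$ has an independent uniform sign vector $\omega_i$. The reward of leaf $i$ is
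$$\Lambda_i=\begin{cases}\psi_{\omega_i}(z)\,\big(B+\langle u_i,\Phi(y_1)\rangle\big),& i\text{ odd},\\ B+\langle u_i,\Phi(y_{k(i)})\rangle,& i\text{ even},\ i<J,\\ 0,& i=J.\end{cases}$$

**Potential.** The reward of a node $t$ of level $k$ is defined from those of its children by
$$G_t=(1-\theta_t)\,G_{\rm left}+\theta_t\,(D_{k-1}+G_{\rm right})+P_t. \tag{1}$$
By induction, rewards at level $k$ lie in $[0,D_k]$. Let $G$ be the reward of the root, and put
$$U(x)=\tfrac12|x|^2-G(x),\qquad\nu\propto e^{-U}.$$
Consider the walk from the root that turns right at node $t$ with probability $\theta_t$. Let $q_t$ and $w_i$ be the probabilities that it reaches node $t$ and leaf $i$, and let $\Omega_i=\{x:w_i=1\}$.

Informally, $\Omega_i$ is state $i$ of a counter whose $k$-th bit is $y_k$. Leaf $i$ pushes $y_{k(i)}$ into the cone around $u_i$, which increments the counter. At an odd leaf, the push exists in only one of the $M$ orthants.

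**Components.** For odd $i$, $\omega\in\{\pm1\}^m$ and $j\le N$, draw independent $\xi_{i,\omega,j}\sim\mathcal N(0,\mathrm{Id}_{1+p})$. Let $\bar\xi_{i,\omega}$ be their average over $j$, and define
$$U_j=U-8s\sum_{i\text{ odd}}w_i\sum_\omega\psi_\omega(z)\,\big\langle\xi_{i,\omega,j}-\bar\xi_{i,\omega},\,(B,\Phi(y_1))\big\rangle. \tag{2}$$
These functions average to $U$. To make them smooth, let the linear map $S$ multiply block $a$ by $S_a=\max\{1,2^{-a}s\}^{1/2}$. The instance is
$$V_j=U_j\circ S^{-1},\qquad\mu=S_\#\nu .$$

### 4.2 Complexity of the Hard Finite Sum

The first three propositions verify Assumption 1. All results of this section are proved in Appendix A.

**Proposition 1.** We have $\nabla V(0)=0$. There is $L_\star=C\ell^C$ such that, with probability at least $31/32$, every $\nabla V_j$ is $L_\star$-Lipschitz and satisfies $|\nabla V_j-\nabla V|^2\le sL_\star$ everywhere.

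**Proposition 2.** For every realization, $\nu$ has Poincaré constant $28M$, and $\nu(\Omega_J)\ge1/2$.

**Proposition 3.** For every realization and every $\pi$, $W_2^2(\pi,\mu)\lesssim J^2\,I(\pi\|\mu)$.

Thus the condition number is at most about $J$. Reaching $\Omega_J$, however, requires $J/2$ successive searches, each of cost about $Ms^2$.

**Proposition 4.** Let $Q=JMs^2/128$. An algorithm that makes at most $Q/2$ queries to the random instance outputs a point of $S\Omega_J$ with probability at most $1/16$.

**Theorem 1.** There are absolute constants $c,C$ such that the following holds for all $\kappa\ge C$, $d\ge C\log^2\kappa$ and $N\ge1$. An algorithm whose output is within total variation $1/4$ of $\mu$ on every instance of Assumption 1 has complexity at least
$$c\left(N+\frac{\kappa^2\min\{\kappa,\sqrt N\}}{\log^C\kappa}\right).$$

The same construction covers SGD with bounded noise.

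**Corollary 1.** Let $\kappa,d$ be as in Theorem 1, $N=\lceil\kappa^2\rceil$, and $L\le\sigma^2\le\kappa L$. Under the additional promise $|\nabla V_j-\nabla V|\le\sigma$, the complexity is still at least $c\kappa\sigma^2/(\gamma\log^C\kappa)$.

Under PL, such noise contributes only $\widetilde O(\sigma^2/\gamma)$ [15]. The noise term therefore also grows by a factor $\kappa$.

**Remark 1.** Both convergence criteria of [1] are covered. By Pinsker's inequality, $D_{KL}(\pi\|\mu)\le1/8$ implies total variation at most $1/4$. So does $I(\pi)\le\gamma/8$, because $\mathrm{TV}^2\le2\operatorname{Var}_\mu\sqrt f\le I(\pi)/(2\gamma)$.

## 5 Variance-Reduced Proximal Sampler

In this section and Appendix B, we rescale so that $L=1$ and write $s=\min\{\kappa,\sqrt N\}$. Lemma 1 gives
$$D_{KL}(\pi\|\mu)\le\lambda I(\pi),\qquad\lambda=2\kappa^2. \tag{3}$$
If PL holds with constant $\gamma$, we may take $\lambda=\kappa$ instead. For accuracy $\delta$, we now set $\ell=\lceil C\log(2\kappa d/\delta)\rceil$ and $\eta=1/(100(d+\ell))$.

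### 5.1 Constructing the Sampler

For an anchor $a$ and a point $y$, define the strongly log-concave law
$$\rho_{a,y}(x)\propto\exp\Big(-V(x)+\langle\nabla V(a),x\rangle-\frac{|x-y|^2}{2\eta}\Big).$$
A *run* has a starting point $X_0$, an integer epoch length $\tau$, and a horizon $T$ divisible by $\tau$. Epoch $i=0,\dots,T/\tau-1$ has the anchor $a_i=X_{i\tau/\eta}$ and an estimate $v_i$ of $\nabla V(a_i)$. It consists of $\tau/\eta$ steps
$$Y_k=X_k-\eta v_i+\sqrt\eta\,Z_k,\qquad X_{k+1}\sim\rho_{a_i,Y_k}, \tag{4}$$
with fresh standard Gaussians $Z_k$. If $v_i=\nabla V(a_i)$, this is the proximal sampler.

Write $\Delta_b(x,x')$ for the average of $\nabla V_j(x)-\nabla V_j(x')$ over $\lceil b\rceil$ fresh independent uniform indices $j$. Let $A$ be a large absolute constant. For $\tau<s$, the *recursive estimator* is $v_0=\nabla V(a_0)$ and
$$v_i=\begin{cases}v_{i-1}+\Delta_{A\tau s}(a_i,a_{i-1})&\text{with probability }1-\tau/s,\\ \tilde v_i&\text{with probability }\tau/s.\end{cases} \tag{5}$$
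Here $\tilde v_i=\nabla V(a_i)$ if $N\le\kappa^2$, and $\tilde v_i=v_0+\Delta_{A\kappa^2}(a_i,a_0)$ otherwise.

> **Algorithm 1.**
> 1. Draw $X\sim\mathcal N(0,\mathrm{Id}_d)$.
> 2. For $\tau=1,2,4,\dots$ with $\tau<s$, perform a run from $X$ with estimator (5). Take $T$ to be the least multiple of $\tau$ with $T\ge8\lambda$. Replace $X$ by a uniform choice among $X_1,\dots,X_{T/\eta}$.
> 3. Perform a run from $X$ with $v_i=\nabla V(a_i)$. Take $T$ to be the least multiple of $\lceil s\rceil$ with $T\ge4\lambda\ell$. Take $\tau=\lceil s\rceil$ if $N\le\kappa^2$, and $\tau=T$ otherwise. Return the last iterate.

The draws in (4) need no full gradient.

**Proposition 5.** Given $a$ and $y$, a routine with expected cost at most $C\ell^2(1+|y-a|^2)$ gradient queries returns a random point. If $|y-a|^2\le e^\ell$, the law of this point is within total variation $C\ell e^{-\ell}$ of $\rho_{a,y}$.

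### 5.2 Convergence of the Sampler

We first treat the draws in (4) as exact. For a run, let $\pi_k$ be the law of $X_k$, and put
$$e_i=v_i-\nabla V(a_i),\qquad H=D_{KL}(\pi_0\|\mu)+\frac\tau2\sum_i\mathbb E|e_i|^2 .$$

**Proposition 6.** For each step $k$ of epoch $i$,
$$D_{KL}(\pi_{k+1}\|\mu)+\frac\eta2I(\pi_{k+1})\le D_{KL}(\pi_k\|\mu)+\frac\eta2\mathbb E|e_i|^2. \tag{6}$$
In particular $\eta\sum_{k\ge1}I(\pi_k)\le2H$. Moreover,
$$\sum_i\mathbb E\max_{i\tau\le k\eta\le(i+1)\tau}|X_k-a_i|^2\le32(Td+\tau H), \tag{7}$$
$$\eta\sum_{k\ge1}\mathbb E|X_k-X_0|^2\le8\big(\kappa^2H+T\kappa^2I(\pi_0)+T\kappa d\big). \tag{8}$$

Inequality (8) is where EB gives more than its consequence (3). It keeps the run close enough to $X_0$ that a batch of order $\kappa^2$ can replace a full gradient.

**Proposition 7.** If a run in Step 2 starts from a law with $I\le10d/\tau$, its output has $I\le5d/\tau$.

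**Theorem 2.** Under Assumption 1, for every $\delta\in(0,1/4]$, Algorithm 1 can be implemented with total variation error at most $\delta$ and complexity
$$O\Big(N\log(2\kappa)+d^2\kappa^2\min\{\kappa,\sqrt N\}\log^4(2\kappa d/\delta)\Big).$$
It uses gradients only. Under PL with constant $\gamma$, the factor $\kappa^2$ can be replaced by $\kappa$.

The proofs are in Appendix B. For $N\le\kappa^2$ and polylogarithmic $d\ge C\log^2\kappa$, Theorems 1 and 2 show that EB is harder than PL by a factor $\widetilde\Omega(\kappa)$.

## 6 Conclusion

Under the Riemannian error bound, finite-sum sampling has complexity $\widetilde\Theta(N+\kappa^2\min\{\kappa,\sqrt N\})$ in polylogarithmic dimension $d\ge C\log^2\kappa$. The lower bound applies to every discretization of the gradient, SGD and SVRG flows that accesses the target through component queries. It also holds under quadratic growth, which EB implies. We have not optimized the logarithms, and the optimal dependence on $d$ for general $N$ remains open.

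## A Proofs in Section 4

### A.1 Proof of Proposition 1

Write $\nabla_a$ for the gradient in block $a$. Second derivatives are understood almost everywhere.

For a node of level $k$, we have $|\nabla r_t|\le3$, $\|\nabla^2r_t\|\le1/|y_k|$ and $r_t\le|y_k|$. Also $0\le\Theta'(a)\le\min\{2,4a_+\}$ and $|\Theta''|\le4$. Hence $\theta_t$ and $P_t/R_k^2$ have Lipschitz gradients, with first derivatives at most $C/R_k$ and second derivatives at most $C/R_k^2$.

Each weight $w_i$ is a product with one factor per level, and the two possible factors at a node sum to one. Summing from the lowest level upward gives, for $a,b\ge1$,
$$\sum_i|\nabla_aw_i|\le\frac C{R_a},\qquad\sum_i\|\nabla_a\nabla_bw_i\|\le\frac C{R_aR_b}. \tag{9}$$
The same holds for the weights $q_t$ of any one level. Unrolling (1),
$$G=\sum_tq_t\,(P_t+D_{k(t)-1}\theta_t)+\sum_iw_i\Lambda_i .$$
The level-$k$ part of the first sum depends only on blocks $a\ge k$, and $D_{k-1}=nR_k^2$. Its first derivatives are therefore at most $CnR_a$, and its second derivatives at most $Cn$. The derivatives of $\Lambda_i$ in $y$ of orders $0,1,2$ are at most $Cg^2$, $Cg$ and $C$, and $R_a\ge g$. Thus
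$$|\nabla_aG|\le Cn^2R_a,\qquad\|\nabla_a\nabla_bG\|\le Cn^2\qquad(a,b\ge1), \tag{10}$$
with $C$ independent of $C_0$. The first two derivatives of $\psi_\omega$ are at most $Cm$ and $Cm^2$. Hence $|\nabla_0G|\lesssim1$ and $\|\nabla^2U\|\lesssim1$. Since $S_a\ge1$, also $\|\nabla^2V\|\lesssim1$.

There are at most $NMJ\le2^{5\ell}$ vectors $\xi$, each of dimension at most $65\ell$. With probability at least $31/32$, all have norm at most $C\sqrt\ell$. The inner sum in (2) depends only on blocks $0$ and $1$, and has at most one nonzero term at each point. On this event, (9) gives, for all $a,b\ge0$,
$$|\nabla_a(U_j-U)|\lesssim s2^{-a/2}\le\sqrt s\,S_a,\qquad\|\nabla_a\nabla_b(U_j-U)\|\lesssim s2^{-(a+b)/2}\le S_aS_b .$$
Composition with $S^{-1}$ divides these bounds by $S_a$ and $S_aS_b$. This proves the claims on $V_j$.

At $x=0$, all $\theta_t$, $P_t$ and $\psi_\omega$ vanish with their gradients. Hence $G$ agrees to first order with $\Lambda_1$, and $\nabla V(0)=0$. ∎

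### A.2 Proof of Proposition 2

Let $\mathcal A=\{|\nabla_yU|>g\}$, where $y=(y_1,\dots,y_n)$. For odd $i$, let $O_i=\{z:\psi_{\omega_i}(z)=1\}$.

**Lemma 2.** If $x\notin\mathcal A$, then either $x\in\Omega_J$, or $x\in\Omega_i$ and $z\notin O_i$ for some odd $i$.

*Proof.* Let $t$ be a node of level $k$ with $q_t=1$, and vary only $y_k$. Then $G$ equals $G_t$ plus a constant. In (1), $G_{\rm right}$ does not depend on $y_k$. The reward $G_{\rm left}$ depends on it only through leaf $t$, by a term $b\langle u_t,\Phi(y_k)\rangle$ with $b\in[0,1]$.

Since $G_{\rm left}\le D_{k-1}$ and $|\varrho'|\le0.1$, differentiation gives
$$\nabla_kU=\chi\,y_k-\alpha\Big(2u_t-\frac{y_k}{|y_k|}\Big)-\beta u_t,$$
where
$$\chi\in[0.9,1.1],\qquad\alpha\ge\frac{\partial P_t}{\partial r_t}\ge0,\qquad\beta=(1-\theta_t)\,b\,\varrho(|y_k|)\ge0 .$$
The middle term is zero at $y_k=0$.

Write $y_k=hu_t+y_\perp$ with $y_\perp\perp u_t$, and recall that $|\nabla_kU|\le g$. The orthogonal component gives $|y_\perp|\le1.2g$. The component along $u_t$ gives $\alpha+\beta\le\chi h+g$.

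- If $h\le0$, then $|h|\le1.2g$ and $\beta\le g$.
- If $h>0$ and $r_t<R_k$, then $\alpha\ge2(r_t)_+\ge2h-2.4g$. Hence $0.9h+\beta\le3.4g$.

Therefore either $r_t\ge R_k$, or else $|y_k|\le4g$ and $\beta\le4g$. In the first case $\theta_t=1$. In the second case $\theta_t=0$, because $4g\le R_k/2$.

Applying this from the root downward, we reach a leaf $i$ with $w_i=1$. Suppose $i<J$. The walk turned left at node $i$, so the second case holds there, and $5gb=\beta\le4g$. But $b=1$ if $i$ is even, and $b=\psi_{\omega_i}(z)$ if $i$ is odd. Thus $i$ is odd and $z\notin O_i$. ∎

**Lemma 3.** Let $i$ be odd, fix $y$ with $w_i=1$, and let $\nu_y$ be the conditional law of $z$. Then
$$\int f^2d\nu_y\le12M\int|\nabla_0f|^2d\nu_y+20\int_{O_i}f^2d\nu_y .$$

*Proof.* Let $\Gamma$ be the standard Gaussian law on $\mathbb R^m$, and write $\psi=\psi_{\omega_i}$ and $O=O_i$. Then $\nu_y\propto e^{B'\psi}\Gamma$ with $B'\ge B/2\ge m$. We have
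$$\Gamma(O)\ge M^{-1}(1-0.8/m)^m\ge\frac1{5M},\qquad\int e^{B'\psi}d\Gamma\le1+\frac{e^{B'}}M\le\frac{2e^{B'}}M .$$
Hence $\nu_y(O)\ge1/10$. Let $f_O$ be the $\Gamma$-average of $f$ on $O$. Since $\psi$ is constant on $O$, we get $f_O^2\le10\int_Of^2d\nu_y$.

For a convex set $K\supseteq O$, the conditioned Gaussian $\Gamma_K$ has Poincaré constant $1$ by the Brascamp–Lieb inequality. By Cauchy–Schwarz,
$$\int(f-f_O)^2d\Gamma_K\le\Big(1+\frac1{\Gamma_K(O)}\Big)\operatorname{Var}_{\Gamma_K}f\le6M\int|\nabla_0f|^2d\Gamma_K .$$
The superlevel sets of $\psi$ are convex, and $e^{B'\psi}=1+\int_0^1B'e^{B'a}\mathbf 1_{\{\psi>a\}}\,da$. So $\nu_y$ is a mixture of such measures $\Gamma_K$, and $\int(f-f_O)^2d\nu_y\le6M\int|\nabla_0f|^2d\nu_y$. Now use $f^2\le2(f-f_O)^2+2f_O^2$. ∎

We turn to the proposition. It suffices to argue for smooth compactly supported $f$, since the inequalities extend to $H^1(\nu)$ by density. Integration by parts gives
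$$\int|\nabla_yU|^2f^2d\nu=\int\big(f^2\Delta_yU+2f\langle\nabla_yf,\nabla_yU\rangle\big)d\nu .$$
By Young's inequality,
$$g^2\int_{\mathcal A}f^2d\nu\le4\int|\nabla f|^2d\nu+2\int f^2\Delta_yU\,d\nu .$$
By (10), $\Delta_yU\le np(1+Cn^2)\le C\ell^4$. Fix $C_0\ge1$ so that $g^2\ge84\,np(1+Cn^2)$. Then
$$21\int_{\mathcal A}f^2d\nu\le\int|\nabla f|^2d\nu+\frac12\int f^2d\nu. \tag{11}$$

By Lemma 2, the space is covered by $\mathcal A$, $\Omega_J$ and the disjoint sets $\Omega_i$ with $i$ odd. Also, $\Omega_i\cap\{z\in O_i\}\subseteq\mathcal A$. Lemma 3 therefore yields
$$\int f^2d\nu\le21\int_{\mathcal A}f^2d\nu+12M\int|\nabla f|^2d\nu+\int_{\Omega_J}f^2d\nu .$$
Together with (11),
$$\int f^2d\nu\le26M\int|\nabla f|^2d\nu+2\int_{\Omega_J}f^2d\nu. \tag{12}$$
Taking $f=1$ gives $\nu(\Omega_J)\ge1/2$.

The set $\Omega_J$ is defined by $r_t\ge R_{k(t)}$ for the ancestors $t$ of leaf $J$. It is convex because each $r_t$ is concave. On it, $G$ is a constant plus the sum of the corresponding $P_t$, and each of these is a concave nondecreasing function of $r_t$. So $U$ is $1$-strongly convex on $\Omega_J$, and $\nu$ conditioned on $\Omega_J$ has Poincaré constant $1$. Applying (12) to $f$ minus its average on $\Omega_J$ finishes the proof. ∎

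### A.3 Proof of Proposition 3

We work in the coordinates before applying $S$. Let $\pi=f\nu$ and $I_\nu=I(\pi\|\nu)$, and write $W_S(\pi,\pi')=W_2(S_\#\pi,S_\#\pi')$. Since $\|S\|^2=s$,
$$W_S^2\le sW_2^2,\qquad I_\nu\le s\,I(S_\#\pi\|\mu). \tag{13}$$

Block $x_a$ satisfies $x_a=\nabla_aU+\nabla_aG$ and has dimension at most $p$. Integrating $\langle x_a,\nabla_aU\rangle\varphi^2$ by parts and using Young's inequality gives
$$\int|x_a|^2\varphi^2d\nu\le8\int|\nabla_a\varphi|^2d\nu+2\big(p+\sup|\nabla_aG|^2\big)\int\varphi^2d\nu .$$
By Appendix A.1, $|\nabla_aG|^2\lesssim2^a$. Also $S_a^22^a=\max\{2^a,s\}\le J$. Summing over the blocks,
$$\int|Sx|^2\varphi^2d\nu\lesssim J\int\big(|\nabla\varphi|^2+\varphi^2\big)d\nu. \tag{14}$$
In particular $\int|Sx|^2d\nu\lesssim J$.

Now take $\varphi=\sqrt f-1$. Then $\int|\nabla\varphi|^2d\nu=I_\nu/4$, and Proposition 2 gives
$$\int\varphi^2d\nu\le2\operatorname{Var}_\nu\sqrt f\le14MI_\nu .$$
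Let $F=\{f>4\}$ and $\pi'=\mathbf 1_{F^c}\pi+\pi(F)\nu$. Move the mass of $\pi$ in $F$ to an independent sample of $\nu$. Since $f\le4\varphi^2$ on $F$, inequality (14) gives
$$W_S^2(\pi,\pi')\le8\int\Big(|Sx|^2+\int|Sx'|^2d\nu(x')\Big)\varphi^2d\nu\lesssim JM\,I_\nu .$$

The density of $\pi'$ with respect to $\nu$ has variance at most $\int(f\mathbf 1_{F^c}-1)^2d\nu\le9\int\varphi^2d\nu$. By Lemma 1(4) and (13), $W_S^2(\pi',\nu)\le CsM^2I_\nu$. Using (13) again and $Ms\le J$,
$$W_S^2(\pi,\nu)\lesssim(JMs+M^2s^2)\,I(S_\#\pi\|\mu)\le2J^2I(S_\#\pi\|\mu).\qquad∎$$

### A.4 Proof of Proposition 4

The map $S$ is known, so we may let the algorithm query the functions $U_j$. Fix its random seed and count its output as one more query. There are then at most $Q$ queries. For a fixed point, the spherical cap bound gives
$$\mathbb P(r_t>0)\le e^{-p/8}=e^{-8\ell}. \tag{15}$$

**A simulated oracle.** The simulation passes through the stages $t=1,3,\dots,J-1$. The data of stage $t$ are $\omega_t$, $u_t$, $u_{t+1}$ (if $t+1<J$) and the vectors $\xi_{t,\omega,j}$. Different stages have independent data.

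In stage $t$, a query $(j,x)$ is answered from $U_j$ with $\theta_{t'}$ and $P_{t'}$ replaced by zero for all $t'>t$. If $r_t(x)>0$, the stage ends after this query. After the last stage, answers are exact.

Leaf $i\ge2$ lies in the right subtree of node $i-1$. So the answers in stage $t$ involve no data of later stages. If $r_t(x)\le0$, leaf $t+1$ also has weight zero to first order. The answer is then a function of the query, the data of earlier stages, and the single vector
$$c_{\omega,j}=\mathbf 1_{\{\omega=\omega_t\}}(1,u_t)+8s(\xi_{t,\omega,j}-\bar\xi_{t,\omega}), \tag{16}$$
where $\omega$ is the sign vector of $z$, with zeros counted as positive.

Call a query in stage $t$ *premature* if $r_{t'}(x)>0$ for some $t'>t$. The simulated and true runs agree until the first premature query. Before a query in stage $t$, the simulated history has not used $u_{t'}$ for any $t'>t$. By (15), a premature query occurs with probability at most $QJe^{-8\ell}\le J^4e^{-8\ell}\le1/32$.

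**One stage.** Put $\bar q=Ms^2/8$ and $k=\lfloor s^2/2\rfloor\le N/2$. We claim that, given the data of earlier stages, stage $t$ ends within $\bar q$ queries with probability at most $1/2$.

Given $(\omega_t,u_t)$, the lists $(c_{\omega,j})_{j\le N}$ are independent, and each is exchangeable. We may therefore assume that the distinct components queried in an orthant receive the entries of its list in order.

Let $\mathcal B$ be the event that, among the first $\lfloor\bar q\rfloor$ queries of the stage, one has $r_t>0$ or more than $k$ have sign vector $\omega_t$. This event is determined by $(\omega_t,u_t)$, the lists of the other orthants, and the first $k$ entries of the list of $\omega_t$.

Those $k$ entries are jointly Gaussian with covariance $64s^2(\mathrm{Id}_k-\mathbf 1\mathbf 1^\top/N)\otimes\mathrm{Id}_{1+p}$. Their common mean $(1,u_t)$ has squared norm $2$. The KL divergence between their law and the centered one is
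$$\frac{k}{64s^2(1-k/N)}\le\frac1{64}.$$
By Pinsker's inequality, deleting the first term of (16) changes $\mathbb P(\mathcal B)$ by at most $1/8$.

After this deletion, continue to compute every answer by the rule for $r_t\le0$, which does not affect $\mathcal B$. The queries are now independent of $(\omega_t,u_t)$. By (15) and Markov's inequality, $\mathcal B$ has probability at most
$$\bar qe^{-8\ell}+\frac{\bar q}{M(k+1)}\le\frac18+\frac14 .$$
This proves the claim.

**All stages.** Call a stage *long* unless it is completed within $\bar q$ queries. By the claim, the number of long stages stochastically dominates a $\mathrm{Binomial}(J/2,1/2)$ variable. If all stages are completed within $Q=\bar qJ/16$ queries, at most $J/16$ are long. By Hoeffding's inequality, this has probability at most $e^{-9J/64}\le1/32$.

A point of $\Omega_J$ has $r_{J-1}>0$. So if the output lies in $\Omega_J$, either some query was premature or all stages were completed. The total probability is at most $1/16$. ∎

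### A.5 Proofs of Theorem 1 and Corollary 1

A dilation multiplies $L$ and $\gamma$ by the same factor, so only their ratio matters.

We first obtain the term $N$. Choose an index $j^*$ and a sign $\epsilon$ uniformly, and let $V_j(x)=\frac12|x|^2-2N\epsilon x_1\mathbf 1_{\{j=j^*\}}$, where $x_1$ is the first coordinate. Assumption 1 holds for $d\ge4$. The first coordinate of a correct output has sign $\epsilon$ with probability at least $0.97-0.25=0.72$. With complexity at most $N/100$, an algorithm exceeds $N/10$ queries with probability at most $0.1$. It finds $j^*$ within $N/10$ queries with probability at most $0.1$. It therefore outputs the right sign with probability at most $0.7$, a contradiction. This proves the theorem for $N>\kappa^3$.

Now let $N\le\kappa^3$. By Propositions 1 and 3, with probability at least $31/32$ the hard instance has condition number at most $C_1\ell^{C_1}J$, where $C_1\ge1$ is absolute. Take the largest $J=2^n$ with $C_1\ell^{C_1}J\le\kappa$. For large $\kappa$ we have $8\le n\le\ell$. Take $s=\min\{\sqrt N,J/2\}$ and the largest $M=2^m$ with $Ms\le J$. Then $Q\ge J^2s/256$. Append standard Gaussian coordinates to reach dimension $d$. This reveals nothing to the algorithm and preserves Assumption 1 by Lemma 1(2).

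Suppose a correct algorithm has complexity at most $Q/64$. On each admissible instance, Proposition 2 shows that its output lies in $S\Omega_J$ with probability at least $1/4$. It exceeds $Q/2$ queries with probability at most $1/32$. Stopped at $Q/2$ queries, it succeeds on the random instance with probability at least $\frac{31}{32}\cdot\frac7{32}>\frac1{16}$. This contradicts Proposition 4. The complexity is thus at least $cJ^2s$, which together with the term $N$ proves Theorem 1.

For Corollary 1, take $s=\min\{\sigma^2/L,J/2\}$ instead. The ratio $\sigma^2/L$ is invariant under dilation, so Proposition 1 gives the noise bound. The complexity is at least $cJ^2s$, and $\kappa\sigma^2/\gamma=\kappa^2\sigma^2/L\lesssim J^2s$. ∎

## B Proofs in Section 5

### B.1 Proof of Proposition 5

Let $F(x)=V(x)-\langle\nabla V(a),x\rangle$ and $r=|y-a|$. Estimate $\nabla F(x)$ without bias by a fresh copy of $\hat g(x)=\Delta_{64\ell(1+r^2)}(x,a)$. Each summand has norm at most $|x-a|$. For $|x-a|\le2r+2$, Hoeffding's inequality in Hilbert space gives
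$$\mathbb P\big(|\hat g(x)-\nabla F(x)|>t\big)\le2e^{-\ell t^2}. \tag{17}$$

The mode $x^\star$ of $\rho_{a,y}$ is the fixed point of the $\eta$-contraction $x\mapsto y-\eta\nabla F(x)$, and $|x^\star-a|\le2r$. Starting at $a$, apply $x\leftarrow y-\eta\hat g(x)$ for $\ell$ steps, and call the result $\hat x$.

While all estimation errors are at most $1$, the iterates stay within $2r+1$ of $a$. By (17), all $\ell$ errors are at most $1$ except with probability $2\ell e^{-\ell}$. On this event, if $r^2\le e^\ell$,
$$|\hat x-x^\star|\le2r\eta^\ell+\frac\eta{1-\eta}\le1.1\eta,\qquad\text{hence}\qquad\Big|\nabla F(\hat x)-\frac{y-\hat x}\eta\Big|\le2 .$$

We now use the rejection step of [15]. Draw $\zeta\sim\mathcal N(0,\eta\,\mathrm{Id}_d)$ conditioned on $|\zeta|\le1$. For $t$ uniform on $[0,1]$, let
$$W=\Big\langle\frac{y-\hat x}\eta-\hat g(\hat x+t\zeta),\ \zeta\Big\rangle .$$
Up to an additive constant, $\mathbb E[W\mid\zeta]$ is the log density of $\rho_{a,y}$ with respect to $\mathcal N(\hat x,\eta\,\mathrm{Id}_d)$ at $\hat x+\zeta$. On the event above, $|W|$ is at most $3$ plus the estimation error. Let $\overline W$ be $W$ clipped to $[-4,4]$. By (17), clipping changes the conditional mean by at most $Ce^{-\ell}$.

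Draw a $\mathrm{Poisson}(8)$ number of conditionally independent copies $\overline W_i$, and accept $\hat x+\zeta$ with probability $\prod_i(4+\overline W_i)/8$. Repeat with a new $\zeta$ until acceptance. Given $\zeta$, the acceptance probability is $\exp(\mathbb E[\overline W\mid\zeta]-4)\ge e^{-8}$. This gives the cost bound for every input.

On the event above, the accepted point is within total variation $Ce^{-\ell}$ of $\rho_{a,y}$ conditioned on the unit ball around $\hat x$. The law $\rho_{a,y}$ is $1/(2\eta)$-strongly log-concave. It therefore has mass at least $1-e^{-\ell}$ within distance $\sqrt{2\eta}(\sqrt d+\sqrt{2\ell})\le1/4$ of $x^\star$. Adding the errors proves the claim. ∎

### B.2 Proof of Proposition 6

Put $Y'_k=Y_k+\eta\nabla V(a_i)=X_k-\eta e_i+\sqrt\eta Z_k$. Let $\bar\mu$ be the joint law of $X\sim\mu$ and $Y\sim\mathcal N(X,\eta\,\mathrm{Id})$, and let $\mu^Y$ be its second marginal. By completing the square, the law of $X_{k+1}$ given the past is $\bar\mu(\cdot\mid Y=Y'_k)$.

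**Proof of (6).** Let $\pi_k^Y$ be the law of $Y'_k$. Data processing, the chain rule and convexity give
$$D_{KL}(\pi^Y_k\|\mu^Y)\le D_{KL}(\pi_k\|\mu)+\frac\eta2\mathbb E|e_i|^2 .$$
Let $\phi=d\pi_k^Y/d\mu^Y$. The pair $(X_{k+1},Y'_k)$ has law $\phi(y)\bar\mu$. So $\pi_{k+1}=f\mu$ with $f(x)=\mathbb E\phi(x+\sqrt\eta Z)$.

Given $X_{k+1}=x$, the variable $Y'_k$ has mean $x+\eta\nabla\log f(x)$. Its conditional law thus has KL divergence at least $\frac\eta2|\nabla\log f(x)|^2$ from $\mathcal N(x,\eta\,\mathrm{Id})$. By the chain rule,
$$D_{KL}(\pi^Y_k\|\mu^Y)\ge D_{KL}(\pi_{k+1}\|\mu)+\frac\eta2I(\pi_{k+1}),$$
which is the backward-step estimate of [17]. The two displays give (6).

**Proof of (7).** Let $\mathbf P$ be the law of $(X_0,Y'_0,X_1,\dots,X_{T/\eta})$. Let $\mathbf Q$ be the corresponding law when $X_0\sim\mu$ and all $e_i=0$. The chain rule and convexity give $D_{KL}(\mathbf P\|\mathbf Q)\le H$. Write
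$$X_{k+1}-X_k=\sqrt\eta\,(Z_k^+-Z_k^-),\qquad Z_k^+=\frac{Y'_k-X_k}{\sqrt\eta},\qquad Z_k^-=\frac{Y'_k-X_{k+1}}{\sqrt\eta}.$$
Under $\mathbf Q$, the sequence $Z^+$ consists of independent standard Gaussians. So does $Z^-$, because $\mathbf Q$ is invariant under time reversal.

Now work under $\mathbf P$. Talagrand's Gaussian inequality states that $W_2^2\le2D_{KL}$. With data processing, it shows that each sequence $Z^\pm$ can be coupled to a standard Gaussian sequence $\Xi^\pm$ so that $\mathbb E\sum_k|Z_k^\pm-\Xi_k^\pm|^2\le2H$.

By Doob's inequality and Cauchy–Schwarz, the largest squared partial sum of $\sqrt\eta Z^\pm_k$ within one epoch has mean at most
$$8\tau d+2\tau\,\mathbb E\sum_{k\text{ in the epoch}}|Z_k^\pm-\Xi_k^\pm|^2 .$$
These bounds sum to at most $8Td+4\tau H$ for each sign, which gives (7).

**Proof of (8).** Let $\bar x$ be the mean of $\mu$. By Lemma 1(2), $\int|x-\bar x|^2d\mu\le\kappa d$. By EB,
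$$\mathbb E|X_k-\bar x|^2\le2\kappa^2I(\pi_k)+2\kappa d .$$
Apply this to $X_k$ and $X_0$, sum over $k$, and use $\eta\sum_{k\ge1}I(\pi_k)\le2H$. ∎

### B.3 Proof of Proposition 7

All gradients grow at most linearly, so all second moments and $H$ are finite. The coin and the indices in (5) are independent of the past. Hence, for $i\ge1$,
$$\mathbb E|e_i|^2\le\Big(1-\frac\tau s\Big)\mathbb E|e_{i-1}|^2+\frac{\mathbb E|a_i-a_{i-1}|^2}{A\tau s}+\frac\tau s\cdot\frac{\mathbb E|a_i-a_0|^2}{A\kappa^2}.$$
Summing and using $e_0=0$,
$$\tau\sum_i\mathbb E|e_i|^2\le\frac1{A\tau}\sum_{i\ge1}\mathbb E|a_i-a_{i-1}|^2+\frac\tau{A\kappa^2}\sum_{i\ge1}\mathbb E|a_i-a_0|^2. \tag{18}$$
By (7), the first term is at most $\frac{32}A(Td/\tau+H)$.

For the second term, average $|a_i-a_0|^2\le2|X_{k+1}-a_i|^2+2|X_{k+1}-X_0|^2$ over the steps of epoch $i$. Then (7) and (8), with $\tau\le\kappa$ and $I(\pi_0)\le10d/\tau$, give
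$$\tau\sum_i\mathbb E|a_i-a_0|^2\le C\kappa^2(Td/\tau+H).$$

Choose $A$ so that the right side of (18) is at most $\frac12(Td/\tau+H)$. By (3), $D_{KL}(\pi_0\|\mu)\le10\lambda d/\tau$. Hence $H\le10\lambda d/\tau+\frac14(Td/\tau+H)$. Since $T\ge8\lambda$, this gives
$$H\le2Td/\tau. \tag{19}$$
By convexity and Proposition 6, the output has Fisher information at most $2H/T\le5d/\tau$. ∎

### B.4 Proof of Theorem 2

**Accuracy with exact draws.** The initial law has Fisher information
$$\mathbb E|\nabla V(Z)-Z|^2\le2|\nabla V(0)|^2+8d\le10d .$$
By Proposition 7, Step 3 starts from a law with $I\le10d/s$. Its errors $e_i$ vanish, so (3) gives $H\le10\lambda d/s$. By (6) and (3), each step divides the KL divergence by at least $1+\eta/(2\lambda)$. The final divergence is at most $10\lambda de^{-\ell}$. By the choice of $\ell$ and Pinsker's inequality, the total variation error is at most $\delta/3$.

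**Cost with exact draws.** Charge each draw the cost in Proposition 5. The mode $x^\star$ of $\rho_{a_i,Y_k}$ satisfies $|Y_k-a_i|\le2|x^\star-a_i|$. Strong log-concavity gives $\mathbb E|X_{k+1}-x^\star|^2\le2\eta d\le1$. Hence
$$1+\mathbb E|Y_k-a_i|^2\le9+8\,\mathbb E|X_{k+1}-a_i|^2 .$$
We sum this bound over each run.

- A run in Step 2 has $T\le9\lambda$ and contributes at most $C\tau\lambda d/\eta$, by (7) and (19).
- If $N\le\kappa^2$, Step 3 contributes at most $Cs\lambda\ell d/\eta$, by (7).
- If $N>\kappa^2$, Step 3 has the single anchor $X_0$, and $s=\kappa$. It contributes at most $Cs\lambda\ell d/\eta$, by (8).

Thus, over all runs,
$$\sum_k\mathbb E\big(1+|Y_k-a_i|^2\big)\le\Sigma:=Cs\lambda\ell d(d+\ell).$$

Each run spends $N$ queries on $v_0$, and there are $O(\log(2\kappa))$ runs. Every later estimate $v_i$ costs $O(\tau s)$ in expectation, for a total of $O(sT)$ per run. The expected charge is therefore at most
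$$Q_0=C\big(N\log(2\kappa)+d^2\lambda s\ell^4\big).$$

**Implementation.** Replace the exact draws by the routine of Proposition 5, and couple the two executions step by step. By Markov's inequality and a union bound, they ever disagree with probability at most $C\ell e^{-\ell}\Sigma$. This is at most $\delta/3$ when the constant in $\ell$ is large enough.

The queries made up to and including the first disagreement have mean at most $Q_0$. Stop the implementation and output $0$ if it would exceed $3Q_0/\delta$ queries. By Markov's inequality, this happens without a disagreement with probability at most $\delta/3$. The total variation error is thus at most $\delta$. The expected number of queries is at most
$$Q_0+\frac\delta3\cdot\frac{3Q_0}\delta=2Q_0 .$$
Substituting $\lambda=2\kappa^2$ under EB, or $\lambda=\kappa$ under PL, completes the proof. ∎
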